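# How Many Samples Does It Take to Beat a Coin Flip?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many samples are needed to predict better than chance in a class of VC dimension $d$. Bounds from the 1990s place the worst case between $d-O(\log d)$ and $2d-\Omega(\sqrt{d\log d})$. First, we show that the upper bound is tight, and that $1.1d$ samples can be insufficient even when the marginal distribution is known. Next, we give a learning rule that matches our lower bound with high probability. Together, these results identify the leading constant in realizable PAC learning: as $d\to\infty$, the worst-case sample complexity is $(1+o(1))\,d/\varepsilon$, uniformly over all $\varepsilon<1/2$.

## 1 Introduction

A weak learner is an algorithm whose predictions are slightly better than a coin flip. Since the VC dimension $d$ is often read as a count of parameters, one might expect weak learning to become possible once the number of samples passes $d$.

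The classical results leave this undecided. Goldman, Kearns and Schapire [9] showed that some classes require $d-O(\log d)$ samples for an inverse-polynomial advantage. Helmbold and Warmuth [12] showed that $2d-\Omega(\sqrt{d\log d})$ samples suffice for every class. To our knowledge, this factor of two has remained open.

> **Question.** In the worst case over classes of VC dimension $d$, does prediction become possible at $d$ samples, at $2d$ samples, or in between?

We show that the answer is $2d$.

Our lower bounds resemble, and for known marginals draw on, work of Gastpar, Nachum, Shafer and Weinberger [8] on a different problem, the existence of tight generalization bounds. They choose a family of targets whose size is matched to the sample size, so that a sample barely fails to identify the target. All consistent targets are then equally likely, and a mean and variance calculation shows that the remaining ambiguity matters. They use this ambiguity against an estimator of the loss. We use a similar ambiguity against the learner.

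### 1.1 Setting

Domains $\mathcal X$ are countable and labels lie in $\{0,1\}$. A *learning rule* $A$ maps a sample to a function $\mathcal X\to\{0,1\}$. It may be randomized, and its output need not belong to the class. The *loss* of $h$ is $L_{\mathcal D}(h)=\mathbb P_{(x,y)\sim\mathcal D}[h(x)\ne y]$. A distribution is *$\mathcal H$-realizable* if some $h\in\mathcal H$ has loss $0$.

**Definition 1 (Minimax loss and advantage).** Let
$$
R(d,m)=\sup_{\mathcal H}\ \inf_A\ \sup_{\mathcal D}\ \mathbb E_{S\sim\mathcal D^m}\big[L_{\mathcal D}(A(S))\big],\qquad \operatorname{Adv}(d,m)=\tfrac12-R(d,m),
$$
where $\mathrm{VC}(\mathcal H)\le d$ and $\mathcal D$ is $\mathcal H$-realizable. The *weak sample complexity* $W(d,\gamma)$ is the least $m$ with $\operatorname{Adv}(d,m)\ge\gamma$.

**Definition 2 (PAC sample complexity).** $M(d,\varepsilon,\delta)$ is the least $m$ such that every class of VC dimension at most $d$ has a rule $A$ with
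$$
\mathbb P_{S\sim\mathcal D^m}\big[L_{\mathcal D}(A(S))>\varepsilon\big]\le\delta\quad\text{for all realizable }\mathcal D.
$$

Probabilities and expectations include the randomness of the rule.

### 1.2 Examples

The following examples show why the usual hard classes do not answer the question.

**Example 1 (A shattered set is easy).** Let $\mathcal H=\{0,1\}^{[d]}$. Memorize one sample and flip a coin at every other point. The advantage is $\frac12\sum_x\mathcal D(x)^2\ge 1/(2d)$. Thus one sample suffices for the class behind the standard PAC lower bound. $\square$

**Example 2 (Small classes stop at $d$).** Parities on $\mathbb F_2^d$ allow advantage at most $2^{m-d}$ under the uniform marginal, since a label outside the span of the sample is unbiased. No class of size $2^d$ is much harder. A subgraph of a hypercube with at most $2^d$ vertices has at most $d/2$ edges per vertex. By Theorem 5(b) below, $d$ samples therefore give advantage at least $1/(2d+2)$. $\square$

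**Example 3 (Many labelings are not enough).** Let $\mathcal H$ contain the indicators of all sets of size at most $d$. It realizes almost every labeling of $1.9d$ points, but one sample suffices for weak learning. Indeed, let $\theta$ be the probability of label $1$. Predicting the observed label everywhere has advantage $(1-2\theta)^2/2$. The rule of Example 1 has advantage at least $\theta^2/(2d)$. Choosing between these rules at random gives advantage at least $1/(64d)$. $\square$

Example 3 fails because positive examples repeat. We need concepts whose positive sets are very large, although any $d$ of their points look unrelated.

### 1.3 Our Results

Our main lower bound uses graphs of polynomials as such concepts.

**Theorem (Informal version of Theorem 1).** *There is a class of VC dimension $d$ on which no learner improves on the best constant prediction until it has seen about $d$ positive examples. Negative examples do not help, even when the labels are balanced.*

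With balanced labels, collecting $d$ positive examples takes about $2d$ samples. The families in [8] share one marginal, and each example halves the set of candidates. In our family the marginal depends on the target, and only positive examples shrink that set appreciably.

This raises the possibility that $d+o(d)$ samples suffice when the marginal is known. Our second result rules that out.

**Theorem (Informal version of Theorem 2).** *There is a class of VC dimension at most $d$ on which $1.1d$ samples from the uniform marginal give only an exponentially small advantage.*

The proof arranges a random family in clusters. Typical labelings are then covered evenly, while every set of $d$ points misses some atypical labeling.

Our third result is an upper bound.

**Theorem (Informal version of Theorem 3).** *If $\log(2/\delta)=o(d)$, then $(1+o(1))d/\varepsilon$ samples suffice for loss $\varepsilon$ with confidence $1-\delta$.*

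Combining the bounds answers the question, and also gives the leading constant at every other accuracy.

**Theorem (Informal version of Theorem 4).** *As $d\to\infty$, with $a>1/2$ and $\delta<1/2$ fixed,*
$$
W(d,d^{-a})=2d-\Theta\big(\sqrt{d\log d}\big),\qquad R(d,m)\sim\min\Big\{\frac12,\frac dm\Big\},\qquad M(d,\varepsilon,\delta)\sim\frac d\varepsilon .
$$

We do not determine the threshold for a known marginal, which lies between $1.1d$ and $2d$, or the second-order term of $M$.

### 1.4 Related Works

The closest works are [9] and [12], discussed above. The number $2d$ also appears as Cover's capacity of a linear classifier [4]. That is a statement about counting labelings, which by Example 3 does not imply hardness for independent samples.

Haussler, Littlestone and Warmuth [11] proved $R(d,m)\le d/(m+1)$ using the one-inclusion graph. Rubinstein, Bartlett and Rubinstein [16] refined the bound. Li, Long and Srinivasan [14] showed that its constant is optimal in the many-sample limit, where the loss tends to zero. Theorem 4 covers all $m$, including $m$ proportional to $d$, which is the range relevant to weak learning.

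For PAC learning, Ehrenfeucht, Haussler, Kearns and Valiant [7] proved the lower bound $(d-1)/(32\varepsilon)$ for small $\varepsilon$ and $\delta$. Hanneke [10] removed the logarithmic factor from the upper bound of [2], establishing the order $(d+\log(1/\delta))/\varepsilon$. Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy [1] obtained the same order by aggregating one-inclusion predictors. The forward and backward martingale argument in Theorem 3 is theirs. To reach constant $1$, we use a short window and replace their majority vote by random rounding and memorization. The last step uses a missing-mass calculation similar to that of [15].

The independence property of polynomials that we use underlies Shamir's secret sharing [17]. Binomial tails like those in Theorem 1 arise in scenario optimization as the exact failure probability of one particular algorithm [3]. Here they bound every algorithm. The first half of the proof of Theorem 2 is a soft-covering argument of the kind developed by Wyner [18], Han and Verdú [6] and Cuff [5].

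### 1.5 Preliminaries

We write $B_{m,\theta}$ for a binomial variable with $m$ trials and success probability $\theta$. We write $H_2$ for binary entropy in bits, and $\Phi_d(n)=\sum_{i\le d}\binom ni$. The marginal probability of a point $x$ is $\mathcal D(x)$.

**Definition 3 (Polynomial graphs).** Let $d\ge2$, and let $\mathcal X$ be the disjoint union of the planes $\mathbb F_q^2$ over primes $q>d$. For $p\in\mathbb F_q[t]$ of degree less than $d$, let $h_p$ be the indicator of
$$
\{(a,p(a)):a\in\mathbb F_q\}.
$$
The class $\mathcal H_d$ consists of all these functions, including those given by the zero polynomial.

**Fact 1.** $\mathrm{VC}(\mathcal H_d)=d$.

*Proof.* By interpolation, $d$ points $(a_i,0)$ in one plane with distinct $a_i$ are shattered. Conversely, a shattered set admits the all-ones labeling, so it lies on the graph of one polynomial $p$. If it had $d+1$ points, any polynomial through $d$ of them would equal $p$. The labeling $(1,\dots,1,0)$ would then be missing. $\square$

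## 2 Sample Sizes that Preclude Learning

We give two lower bounds, according to whether the learner knows the marginal.

### 2.1 Unknown Marginals

**Theorem 1.** *Let $d\ge2$ and $m\ge1$, and let $A$ be any learning rule. With suprema over $\mathcal H_d$-realizable distributions:*

*(a) For every $\theta\in(0,1/2]$,*
$$
\sup_{\mathcal D}\ \mathbb E\big[L_{\mathcal D}(A(S))\big]\ \ge\ \theta\cdot\mathbb P[B_{m,\theta}\le d-1].
$$

*(b) For every $\varepsilon\in(0,1/2)$,*
$$
\sup_{\mathcal D}\ \mathbb P\big[L_{\mathcal D}(A(S))>\varepsilon\big]\ \ge\ \mathbb P[B_{m,\varepsilon}\le d-2].
$$

The proof is in Appendix A. It shows that a single plane $\mathbb F_q^2$ gives (a) up to an additive $(m+d+1)/q$. A domain of polynomial size therefore suffices to exclude any given inverse-polynomial advantage.

Part (b) also covers weak learners that need only succeed occasionally. With $2d-\omega(\sqrt{d\log d})$ samples, the probability of reaching any prescribed loss below $1/2$ is $d^{-\omega(1)}$ in the worst case.

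### 2.2 Known Marginals

**Theorem 2.** *There is $c>0$ such that the following holds for all sufficiently large $d$. There is a class $\mathcal F$ on $[2^d]$ with $\mathrm{VC}(\mathcal F)\le d$ such that, for every $m\le1.1d$ and every rule $A$, some $\mathcal F$-realizable $\mathcal D$ with uniform marginal satisfies*
$$
\mathbb E\big[L_{\mathcal D}(A(S))\big]\ge\tfrac12-2^{-cd}.
$$

The proof is in Appendix B. Since the marginal is fixed, the bound also holds with unlimited unlabeled data.

## 3 Sufficient Sample Sizes for Learning

The one-inclusion predictor has expected loss at most $d/(m+1)$. We turn this into a high-probability bound without changing the leading constant.

**Theorem 3.** *Let $\varepsilon,\delta\in(0,1)$, and suppose that $\eta=(\ln(2/\delta)/d)^{1/3}\le1/10$. Then*
$$
M(d,\varepsilon,\delta)\le(1+15\eta)\,\frac d\varepsilon .
$$

*Proof.* Put
$$
\ell=\ln(2/\delta)=\eta^3d,\qquad n=\lceil(1+12\eta)d/\varepsilon\rceil,\qquad k=\lceil\eta d/\varepsilon\rceil .
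$$
We use $n+2k$ samples. This is at most $(1+15\eta)d/\varepsilon$, because $\eta d\ge100\ln2>3$.

Let $Q$ be the predictor of Theorem 5(a), and let $S_t$ denote the first $t$ examples. Define $h_t=Q(S_t)$ for $n\le t<n+k$. The output $h$ uses the observed label at each point among the last $k$ examples. At every other point $x$, it uses $h_{T_x}(x)$, where the $T_x$ are independent and uniform in $\{n,\dots,n+k-1\}$.

We first bound $\bar L=\frac1k\sum_tL_{\mathcal D}(h_t)$. Let $\xi_t$ indicate that $h_t$ errs on example $t+1$, and let $N=\sum_t\xi_t$.

Condition on the unordered sample $S_{t+1}$ and on all later examples. This determines $\xi_{t'}$ for every $t'>t$. By exchangeability and Theorem 5(a), the conditional probability that $\xi_t=1$ is at most $d/n$. Applying this for $t=n,n+1,\dots$ in turn gives
$$
\mathbb E(1+\eta)^N\le e^{\eta kd/n}. \tag{1}
$$

Now let $\kappa=\eta/(1+\eta)$. We have
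$$
\mathbb E\big[(1+\eta)^{-\xi_t}\mid S_t\big]=1-\kappa L_{\mathcal D}(h_t)\le e^{-\kappa L_{\mathcal D}(h_t)},
$$
and hence
$$
\mathbb E\big[e^{\kappa k\bar L}(1+\eta)^{-N}\big]\le1. \tag{2}
$$
By (1), (2) and Cauchy–Schwarz, $\mathbb E e^{\kappa k\bar L/2}\le e^{\eta kd/(2n)}$. Markov's inequality and $\kappa\ge\eta/2$ imply that, with probability at least $1-\delta/2$,
$$
\bar L\le(1+\eta)\frac dn+\frac{4\ell}{\eta k}. \tag{3}
$$

Next, condition on the first $n+k$ examples. Let $\pi_x$ be the fraction of the $h_t$ that err at $x$, so that $\bar L=\sum_x\pi_x\mathcal D(x)$. Let $U$ be the set of points absent from the last $k$ examples. Averaging over the $T_x$ gives
$$
\mathbb E e^{kL_{\mathcal D}(h)}=\mathbb E\prod_x\Big(1+\mathbf 1[x\in U]\,\pi_x\big(e^{k\mathcal D(x)}-1\big)\Big).
$$
Every finite set $J$ satisfies $\mathbb P[J\subseteq U]=(1-\mathcal D(J))^k\le\prod_{x\in J}e^{-k\mathcal D(x)}$. Expanding the product into nonnegative terms therefore yields
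$$
\mathbb E e^{kL_{\mathcal D}(h)}\le\prod_x\Big(1+\pi_x\big(1-e^{-k\mathcal D(x)}\big)\Big)\le e^{k\bar L}.
$$
Thus $L_{\mathcal D}(h)\le\bar L+\ell/k$ with probability at least $1-\delta/2$. Together with (3), with probability at least $1-\delta$,
$$
L_{\mathcal D}(h)\le(1+\eta)\frac dn+\frac{5\ell}{\eta k}\le\varepsilon\Big(\frac{1+\eta}{1+12\eta}+5\eta\Big)\le\varepsilon .
$$
The last inequality is equivalent to $\eta\le1/10$. $\square$

## 4 A Sharp Characterization

The preceding bounds determine the worst-case behavior at every accuracy, from barely better than chance to arbitrarily small loss.

**Theorem 4.** *Let $d\ge3$ and $m\ge1$.*

*(a) (Advantage.)*
$$
\tfrac14\,\mathbb P[B_{m,1/2}=d]\ \le\ \operatorname{Adv}(d,m)\ \le\ \tfrac12\,\mathbb P[B_{m,1/2}\ge d].
$$

*(b) (Weak learning.) For fixed $a>1/2$, as $d\to\infty$,*
$$
2d-2\sqrt{a\,d\ln d}\ \le\ W(d,d^{-a})\ \le\ 2d-(2-o(1))\sqrt{(a-\tfrac12)\,d\ln d}.
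$$
*If $\ln(1/\gamma)$ is both $\omega(\ln d)$ and $o(d)$, then*
$$
W(d,\gamma)=2d-(2+o(1))\sqrt{d\ln(1/\gamma)}.
$$

*(c) (Expected loss.)*
$$
\Big(1-2\sqrt{\tfrac{\ln d}{d}}\Big)\min\Big\{\frac12,\frac dm\Big\}\ \le\ R(d,m)\ \le\ \min\Big\{\frac12,\frac d{m+1}\Big\}.
$$

*(d) (PAC learning.) For $0<\varepsilon<1/2$ and $2e^{-d/1000}\le\delta<1/2$,*
$$
\frac{d-2}{\varepsilon}\ <\ M(d,\varepsilon,\delta)\ \le\ \frac{d+15\,d^{2/3}\ln^{1/3}(2/\delta)}{\varepsilon}.
$$

The learning guarantees in (a)–(c) follow from the known one-inclusion bounds. The matching impossibility results come from Theorem 1. The proof is in Appendix C.

## Appendix A: Proof of Theorem 1

Fix $\theta\in(0,1/2]$ and a prime $q>d$. For a polynomial $p$ of degree less than $d$, define $\widetilde{\mathcal D}_p$ by the following experiment:

1. With probability $\theta$, output a uniform point of the graph of $p$, with label $1$.
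2. Otherwise, output a uniform point of $\mathbb F_q^2$, with label $0$.

Let $\mathcal D_p$ draw the same point and label it by $h_p$. Then $\mathcal D_p$ is realizable, and the two labels differ with probability at most $1/q$. Consequently, every $h$ satisfies
$$
|L_{\mathcal D_p}(h)-L_{\widetilde{\mathcal D}_p}(h)|\le1/q,
$$
and samples $S\sim\mathcal D_p^m$ and $\widetilde S\sim\widetilde{\mathcal D}_p^m$ can be coupled to agree with probability at least $1-m/q$.

Choose the polynomial $P$ uniformly. Let $K$ be the number of positive labels in $\widetilde S$, which has the law of $B_{m,\theta}$.

For (a), the coupling and Lemma 1(a) of Appendix D give
$$
\begin{aligned}
\mathbb E\,L_{\mathcal D_P}(A(S))&\ge\mathbb E\,L_{\widetilde{\mathcal D}_P}(A(\widetilde S))-\frac{m+1}q\\
&\ge\theta\,\mathbb P[K\le d-1]-\frac{m+d+1}{q}.
\end{aligned}
$$
The supremum over distributions is at least this average. Let $q\to\infty$.

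For (b), take $\theta\in(\varepsilon,1/2]$, put $g=(\theta-\varepsilon)/2$, and assume $q\ge(d+1)/g$. Condition on $\widetilde S$ and $h=A(\widetilde S)$, and suppose that $K\le d-2$. By Lemma 1, the conditional mean of $L_{\widetilde{\mathcal D}_P}(h)$ exceeds $\varepsilon+1/q$ by at least $g$, and its conditional variance is at most $1/q$. Chebyshev's inequality and the coupling imply
$$
\mathbb P\big[L_{\mathcal D_P}(A(S))>\varepsilon\big]\ge\mathbb P[K\le d-2]-\frac1{qg^2}-\frac mq .
$$
Let $q\to\infty$, and then let $\theta\downarrow\varepsilon$. $\square$

## Appendix B: Proof of Theorem 2

A rule may ignore examples, so assume $m=\lfloor1.1d\rfloor$. Put
$$
n=m+1,\qquad N_1=\lfloor2^{0.6714d}\rfloor,\qquad N_2=\lfloor2^{0.43d}\rfloor .
$$
Construct $\mathcal F$ as follows, with all choices independent:

1. For each $u\in[N_1]$ and each point $x$, let $g_u(x)=1$ with probability $2/5$, and $g_u(x)=0$ otherwise.
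2. For each $v\in[N_2]$, set $f_{uv}(x)=1$ if $g_u(x)=1$. If $g_u(x)=0$, set $f_{uv}(x)=1$ with probability $1/6$.

Let $\mathcal F=\{f_{uv}\}$. Each $f_{uv}$ is a uniformly random function, since $\frac25+\frac35\cdot\frac16=\frac12$. We use the numerical bounds
$$
r:=1-\tfrac35H_2(\tfrac16)<0.61,\qquad H_2(0.0885)>0.4314,\qquad 0.9115\log_2\tfrac53>0.6717 .
$$

For $\mathbf x=(x_1,\dots,x_n)$, let $\nu_{\mathbf x}$ be the law of $f_{uv}(\mathbf x)\in\{0,1\}^n$ for uniform $(u,v)$. Define
$$
\Delta(\mathbf x)=\sum_{y\in\{0,1\}^n}|\nu_{\mathbf x}(y)-2^{-n}|.
$$

**Claim 1.** *If the $x_i$ are distinct, then $\mathbb E_{\mathcal F}\Delta(\mathbf x)\le2^{-\Omega(d)}$.*

*Proof.* Let $w(y\mid b)$ be the probability that $f_{uv}(\mathbf x)=y$ given $g_u(\mathbf x)=b$. Put $T=2^{0.6712d}$, and call $(b,y)$ *good* if $w(y\mid b)\le T2^{-n}$.

For the random pair $(b,y)=(g_u(\mathbf x),f_{uv}(\mathbf x))$, the quantity $\log_2(2^nw(y\mid b))$ is a sum of $n$ independent bounded variables of mean $r$. We have $nr\le0.671d+1$. By Hoeffding's inequality, the probability $\beta$ that the pair is not good is $2^{-\Omega(d)}$.

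Let $Z_y$ count the pairs $(u,v)$ for which $f_{uv}(\mathbf x)=y$ and $(g_u(\mathbf x),y)$ is good. Different values of $u$ contribute independently. Bounding each variance by a second moment, and using $\mathbb E\,w(y\mid g_u(\mathbf x))=2^{-n}$, gives
$$
\operatorname{Var}(Z_y)\le N_1\big(N_22^{-n}+N_2^2\,T2^{-2n}\big).
$$

Write $z_y=Z_y/(N_1N_2)$. Both $\nu_{\mathbf x}(y)-z_y$ and $2^{-n}-\mathbb Ez_y$ are nonnegative, and each has expected sum $\beta$ over $y$. Hence
$$
\mathbb E\Delta(\mathbf x)\le2\beta+\sum_y\sqrt{\operatorname{Var}(z_y)}\le2\beta+\sqrt{\frac{2^n}{N_1N_2}+\frac T{N_1}}=2^{-\Omega(d)}.\qquad\square
$$

**Claim 2.** *With probability $1-o(1)$, the class $\mathcal F$ shatters no set of $d$ points.*

*Proof.* Fix a set $I$ of $d$ points. Let $\mathcal Y$ be the set of its labelings with exactly $j=\lfloor0.0885d\rfloor$ ones. For large $d$, Stirling's formula gives $|\mathcal Y|\ge2^{0.431d}$.

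Since $f_{uv}\ge g_u$ pointwise, the functions with first index $u$ realize at most
$$
V_u=\min\Big\{N_2,\ \big|\{y\in\mathcal Y:y\ge g_u|_I\}\big|\Big\}
$$
members of $\mathcal Y$. For a fixed $y\in\mathcal Y$,
$$
\mathbb P[y\ge g_u|_I]=(3/5)^{d-j}\le2^{-0.6717d}.
$$
Thus $\sum_u\mathbb EV_u\le2^{-0.0003d}|\mathcal Y|\le|\mathcal Y|/4$ for large $d$.

The variables $V_u/N_2$ are independent and lie in $[0,1]$. Since $e^t\le1+2t$ on this interval,
$$
\mathbb E\exp\Big(\sum_uV_u/N_2\Big)\le\exp\big(|\mathcal Y|/(2N_2)\big).
$$
Shattering $I$ requires $\sum_uV_u\ge|\mathcal Y|$. By Markov's inequality, this has probability at most
$$
\exp\big(-|\mathcal Y|/(2N_2)\big)\le\exp\big(-2^{0.001d-1}\big).
$$
A union bound over at most $2^{d^2}$ sets $I$ proves the claim. $\square$

Now draw $\mathbf x$ uniformly from $[2^d]^n$. It has a repeated point with probability at most $n^22^{-d}$, and always $\Delta(\mathbf x)\le2$. By the two claims and Markov's inequality, some outcome of the construction satisfies both
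$$
\mathrm{VC}(\mathcal F)\le d\qquad\text{and}\qquad\mathbb E_{\mathbf x}\Delta(\mathbf x)\le2^{-cd},
$$
for an absolute $c>0$. Fix this outcome.

Train $A$ on the first $m$ labeled points and test it on the last. If the $n$ labels were independent fair coins, it would err with probability exactly $1/2$. Replacing the labels by those of a uniform $f_{uv}$ changes this probability by at most $\mathbb E_{\mathbf x}\Delta(\mathbf x)$. Some $f_{uv}$ therefore gives expected loss at least $1/2-2^{-cd}$. $\square$

## Appendix C: Proof of Theorem 4

**(a)** The upper bound is Theorem 1(a) with $\theta=1/2$. For the lower bound, Theorem 5(b,c) gives $R(d,m)\le\Phi_{d-1}(m)/\Phi_d(m+1)$. Since $\Phi_d(m+1)=\Phi_d(m)+\Phi_{d-1}(m)$,
$$
\operatorname{Adv}(d,m)\ge\frac{\binom md}{2\Phi_d(m+1)}\ge\binom md2^{-m-2}.
$$

**(b)** Write $m=2d-s$ with $s\ge0$. Part (a) and Hoeffding's inequality give
$$
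\operatorname{Adv}(d,m)\le e^{-s^2/(2m)}\le e^{-s^2/(4d)}.
$$
Hence $W(d,\gamma)\ge2d-2\sqrt{d\ln(1/\gamma)}$.

For $s=o(d)$, part (a) and Stirling's formula give
$$
\operatorname{Adv}(d,2d-s)\ge\Omega(d^{-1/2})\exp\Big(-(1+o(1))\frac{s^2}{4d}\Big).
$$
In both stated regimes, $\Lambda=\ln\big(1/(\gamma\sqrt d)\big)$ tends to infinity and is $o(d)$. For any fixed $\zeta\in(0,1)$, the choice $s=\lfloor(2-\zeta)\sqrt{d\Lambda}\rfloor$ therefore gives advantage at least $\gamma$ for large $d$. This proves both upper bounds.

**(c)** The upper bound follows from random guessing and from Theorem 5(a) with exchangeability. For the lower bound, put
$$
\sigma=\sqrt{(\ln d)/d},\qquad\theta=(1-\sigma)\min\{1/2,d/m\}.
$$
Then $m\theta\le(1-\sigma)d$, and the Chernoff bound gives
$$
\mathbb P[B_{m,\theta}\ge d]\le\big((1-\sigma)e^{\sigma}\big)^d\le e^{-\sigma^2d/2}=d^{-1/2}\le\sigma .
$$
Apply Theorem 1(a) and $(1-\sigma)^2\ge1-2\sigma$.

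**(d)** The upper bound is Theorem 3. If $m\le(d-2)/\varepsilon$, then $\lceil m\varepsilon\rceil\le d-2$. By Fact 2 and Theorem 1(b), every rule has worst-case failure probability at least $1/2>\delta$ on $\mathcal H_d$. $\square$

## Appendix D: Technical Lemma for Polynomial Graphs

This lemma resembles the uniform-posterior argument in the technical lemma of [8].

**Lemma 1.** *In the notation of Appendix A, let $P$ be uniform, let $\widetilde S\sim\widetilde{\mathcal D}_P^m$ have $K$ positive labels, and let $h=A(\widetilde S)$.*

*(a) If $K\le d-1$, then $\mathbb E[L_{\widetilde{\mathcal D}_P}(h)\mid\widetilde S,h]\ge\theta-d/q$.*

*(b) If $K\le d-2$, then $\operatorname{Var}(L_{\widetilde{\mathcal D}_P}(h)\mid\widetilde S,h)\le1/q$.*

*Proof.* Fix a sample of positive probability. Its likelihood under $p$ is
$$
\Big(\frac\theta q\Big)^K\Big(\frac{1-\theta}{q^2}\Big)^{m-K}
$$
if $p$ passes through all its positive points, and is zero otherwise. The posterior of $P$ is therefore uniform over the polynomials through those points. Conditioning further on $h$ changes nothing, because the randomness of $A$ is independent of $(P,\widetilde S)$.

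Let $J$ be the set of first coordinates of the positive points, so $|J|\le K$. Suppose $|J|+j\le d$, and prescribe arbitrary values at $j$ distinct coordinates outside $J$. By interpolation, exactly $q^{d-|J|-j}$ of the remaining polynomials take these values. Thus the values $P(a)$ for $a\notin J$ are uniform when $K\le d-1$, and pairwise independent when $K\le d-2$.

Put
$$
\alpha=\frac1{q^2}\sum_{a,b}h(a,b),\qquad Z=\frac1q\sum_ah(a,P(a)).
$$
Then $L_{\widetilde{\mathcal D}_P}(h)=\theta(1-Z)+(1-\theta)\alpha$.

In case (a), uniformity gives $\mathbb E[Z\mid\widetilde S,h]\le\alpha+|J|/q$. The conditional expected loss is therefore at least
$$
\theta+(1-2\theta)\alpha-\theta|J|/q\ \ge\ \theta-d/q .
$$
In case (b), the terms of $Z$ with $a\in J$ are constant, and the others are pairwise independent. Hence $\operatorname{Var}(Z\mid\widetilde S,h)\le1/(4q)$, which proves the claim. $\square$

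## Appendix E: Miscellaneous Lemmas

The *density* of a nonempty $V\subseteq\{0,1\}^n$ is the number of hypercube edges with both ends in $V$, divided by $|V|$.

**Theorem 5 (One-inclusion bounds).** *Let $\mathrm{VC}(\mathcal H)\le d$.*

*(a) [11] There is a deterministic rule $Q$, independent of the order of its input, with the following property. For every realizable sequence $(x_i,y_i)_{i\le n}$, at most $d$ indices $i$ are such that $Q$, trained on the other $n-1$ examples, errs on $(x_i,y_i)$.*

*(b) [11] Suppose that every nonempty subset of every projection of $\mathcal H$ onto $m+1$ points has density at most $\rho$. Then some randomized rule has expected loss at most $\rho/(m+1)$, using $m$ samples, for every realizable distribution.*

*(c) [16] Every nonempty $V\subseteq\{0,1\}^n$ of VC dimension at most $d$ has density at most $n\,\Phi_{d-1}(n-1)/\Phi_d(n)$.*

**Fact 2 (Binomial median [13]).** *For all $m$ and $\theta$, $\ \mathbb P[B_{m,\theta}\le\lceil m\theta\rceil]\ge1/2$.*
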